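# The sharp exponent in the quantitative stability of Schrödinger eigenvalues & application to the bilinear turnpike property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimisation of the first Dirichlet eigenvalue of $-\Delta-V$ under $L^\infty$ and $L^1$ constraints on $V$. Mazari and Ruiz-Balet proved that the eigenvalue deficit controls the squared $L^1$ distance to the optimal potentials, assuming that optimal sets are smooth and have coercive shape Hessians. We remove the coercivity assumption in every dimension, and both assumptions in the plane. The deficit then controls a power of the distance, and the best exponent $p$ is attained and rational. It equals $2$ exactly when all Jacobi fields are integrable, and is at least $4$ otherwise. For problems with a unique optimiser, the exponents that occur are exactly $2$, $4$ and the rationals $p\ge6$; every even integer occurs in the plane. For these problems, the associated bilinear control problem has the integral turnpike property with every exponent $q>p/2-1$. This threshold is sharp, and the quadratic turnpike estimate can fail.

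## 1. Introduction

### 1.1. Setting and plan of the article

This article determines how fast the principal eigenvalue of a Schrödinger operator grows away from its optimal potentials, when nothing is assumed about the second variation. It then draws the consequences for a parabolic control problem.

**Quantitative estimates.** Under $L^\infty$–$L^1$ constraints, a quadratic inequality was proved in the ball by Mazari [15]. Mazari and Ruiz-Balet [16] extended it to domains satisfying two hypotheses:

- $(\mathbf A_1)$: the optimal sets are $C^3$, with uniformly bounded perimeter and mean curvature;
- $(\mathbf A_2)$: their shape Hessians are uniformly coercive in $L^2$.

Chambolle, Mazari-Fouquer and Privat [7] proved coercivity when the prescribed volume is close to that of the domain. These results do not cover degenerate or non-isolated optimisers.

**Degenerate minimisers.** Chodosh, Engelstein and Spolaor [11] used the Łojasiewicz–Simon method [17] to obtain stability with a possibly non-quadratic exponent in the Riemannian isoperimetric problem. They also constructed metrics with arbitrarily large exponents. See [12] for the Yamabe problem and [1] for the role of integrability. We borrow this general strategy. Here the functional is not smooth, and examples must be produced by moving a Euclidean boundary only.

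The recent preprint [19], on thresholding for energy minimisation, also cites Łojasiewicz–Simon theory. We have not had access to its full text, and we claim no priority for the idea of using analyticity in bang-bang problems.

**The turnpike property.** In [16], the spectral inequality is used to show that optimal time-dependent potentials stay close to optimal static ones, in an integral sense. That argument gives the same exponent in both statements. We show that the turnpike exponent is in fact smaller when the optimiser is unique.

**Plan of the article.**

- Subsection 1.2 states the results.
- Section 2 proves the sharp inequality, Theorem 1.
- Section 3 constructs domains with a prescribed exponent, Theorem 2.
- Section 4 proves the turnpike estimates, Theorem 3.
- The Appendix contains the proofs of three technical lemmas.

### 1.2. The problems and the main results

#### 1.2.1. The spectral problem & its stability exponent

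**The optimisation problem.** Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, open, connected and regular for the Dirichlet problem (for instance Lipschitz). Fix $V_0\in(0,|\Omega|)$ and set
$$\mathcal M=\Big\{0\le V\le1,\ \int_\Omega V=V_0\Big\},\qquad \mathcal R(v,V)=\frac{\int|\nabla v|^2-\int Vv^2}{\int v^2}.$$
Let $\lambda(V)$ be the minimum of $\mathcal R(\cdot,V)$ on $H^1_0(\Omega)\setminus\{0\}$, and let $u_V$ be its positive $L^2$-normalised minimiser. We consider
$$\boxed{\ \overline\lambda=\min_{V\in\mathcal M}\lambda(V).\ }\tag{$\mathbf P_\lambda$}$$
Let $\mathcal I^*$ be the set of minimisers and $\mathbf d(V)=\operatorname{dist}_{L^1}(V,\mathcal I^*)$. Our first question is: *for which exponents $q>0$ does the following hold?*
$$\exists c>0,\quad\forall V\in\mathcal M,\qquad\lambda(V)-\overline\lambda\ge c\,\mathbf d(V)^q.\tag{$\mathbf I_q$}$$

**The assumption in higher dimensions.** Every $V^*\in\mathcal I^*$ is of the form $\mathbb 1_{\{U>1\}}$ for a unique multiple $U$ of $u_{V^*}$ (Lemma 1). We call $U$ an *optimal state* and write $\mathcal U^*$ for the set of these states. When $d\ge3$ we assume:
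$$\text{for every }U\in\mathcal U^*,\qquad\nabla U\ne0\ \text{ on }\Gamma_U=\{U=1\}.\tag{$\mathbf A_0$}$$
In [16] the boundary of the optimal set is identified with $\Gamma_U$. With that reading, $(\mathbf A_1)$ implies $(\mathbf A_0)$ by Hopf's lemma. In the plane, $(\mathbf A_0)$ always holds (Proposition 3).

**Definition.** Let $\sigma_U=|\nabla U|^{-1}\mathcal H^{d-1}|_{\Gamma_U}$. A *Jacobi field* of $U\in\mathcal U^*$ is a solution $\psi\in H^1_0(\Omega)$ of
$$L_U\psi:=-\Delta\psi-(\overline\lambda+\mathbb 1_{\{U>1\}})\psi-\psi\sigma_U=0.$$
It is *integrable* if $(U_k-U)/t_k\to\psi$ in $L^2$ for some $U_k\in\mathcal U^*$ and $t_k\downarrow0$.

**Statement of the results.**

**Theorem 1.** *Assume that $d=2$, or that $d\ge3$ and $(\mathbf A_0)$ holds. There is a rational number $p=p(\Omega,V_0)\ge2$ such that $(\mathbf I_q)$ holds if and only if $q\ge p$. Moreover:*

1. *$p=2$ if and only if every Jacobi field of every optimal state is integrable. Otherwise $p\ge4$.*
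2. *If $\mathcal I^*$ is finite, then $p\in\{2,4\}\cup[6,\infty)$.*

We call $p$ the *stability exponent*. The list in the second item cannot be shortened.

**Theorem 2.** *For every $d\ge2$ there are $V_0,h>0$ with the following properties.*

1. *For large $R$, the shell $A_R=\{R-h<|x|<R+h\}$ satisfies $(\mathbf A_0)$, its set $\mathcal I^*$ is a $(d-1)$-sphere, and its stability exponent is $2$.*
2. *Let $p\in\{2,4\}\cup(\mathbb Q\cap[6,\infty))$, and suppose that $p/2$ has denominator at most $d-1$. There is a bounded domain of $\mathbb R^d$ with analytic boundary which satisfies $(\mathbf A_0)$, has a unique optimal potential, and has stability exponent $p$.*

**Remark.** These domains satisfy $(\mathbf A_1)$, since $\Gamma_U$ is analytic where $\nabla U\neq0$ [9]. Under $(\mathbf A_1)$–$(\mathbf A_2)$, optimal sets are isolated [16]. So the shells show that $(\mathbf A_2)$ is not necessary for the quadratic inequality. The second item shows that $(\mathbf A_1)$ alone gives no universal exponent.

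#### 1.2.2. The bilinear problem & its turnpike exponent

Let $0\le y_0\in L^\infty(\Omega)$, $y_0\ne0$. For a control with $\mathcal V(t)\in\mathcal M$ for a.e. $t$, let $y_{\mathcal V}$ solve $\partial_ty-\Delta y=\mathcal Vy$ with Dirichlet conditions and $y(0)=y_0$. Let $\mathcal V_T^*$ be any solution of
$$\boxed{\ \max_{\mathcal V}\int_\Omega y_{\mathcal V}(T,x)\,dx.\ }\tag{$\mathbf P_T$}$$
Our second question is: *for which $q$ is $J_q(T)=\int_0^T\mathbf d(\mathcal V^*_T(t))^q\,dt$ bounded, uniformly in $T$ and in the optimal control?*

**Theorem 3.** *Under the hypotheses of Theorem 1:*

1. *$J_p$ is bounded.*
2. *If the optimal potential is unique, $J_q$ is bounded for every $q>p/2-1$.*
3. *For every even $p\ge4$, the domain of Theorem 2(2) and the datum $y_0$ can be chosen so that $J_{p/2-1}(T)\to\infty$ as $T\to\infty$.*

Thus, for a unique optimiser, the bound on $J_2$ of [16, Theorem 2] survives when $p=4$, although $(\mathbf I_2)$ is then false. It can fail when $p=6$.

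**Notational conventions.**

- Functions are extended by zero outside their domain. We write $\|\cdot\|$ for the $L^2$ norm, and $\hat v=v/\|v\|$.
- $Q_{\Lambda,V}(v)=\int|\nabla v|^2-\int(\Lambda+V)v^2$.
- $f(t)=t\mathbb 1_{\{t>1\}}$, so that optimal states solve $-\Delta U-\overline\lambda U=f(U)$.
- $\nu_U=\mathbb 1_{\{U>1\}}dx+\sigma_U$.
- $a\asymp b$ means $cb\le a\le Cb$ for positive constants $c,C$.

## 2. Proof of Theorem 1: the sharp spectral inequality

### 2.1. Outline of the proof

- *Step 0* collects preliminary facts.
- *Step 1* proves $(\mathbf A_0)$ in the plane.
- *Step 2* shows that the problem becomes quadratically stable once finitely many moments of the state are prescribed.
- *Step 3* shows that the value of this auxiliary problem is an analytic function of the moments.
- *Step 4* identifies $p$ with the Łojasiewicz exponent of that function.

### 2.2. Step 0: preliminaries

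We use the following standard facts. The space $\mathcal X=\{w\in H^1_0(\Omega):\Delta w\in L^{2d}(\Omega)\}$ embeds in $W^{2,2d}_{\rm loc}$. It embeds compactly in $C_0(\Omega)$, and in $C^1(K)$ for compact $K\subset\Omega$. The map $V\mapsto(\lambda(V),u_V)$ is continuous from the weak-$*$ topology to $\mathbb R\times(C_0\cap C^1_{\rm loc})$. The gap between the first two eigenvalues is bounded below on $\mathcal M$.

The next two lemmas are proved in the Appendix. The first is classical, see [8].

**Lemma 1.** *If $(u,V)$ minimises $\mathcal R$ and $u>0$, then $V=\mathbb 1_{\{u>\mu\}}$ for some $\mu>0$. No other $\mu$ satisfies $\mathbb 1_{\{u>\mu\}}\le V\le\mathbb 1_{\{u\ge\mu\}}$.*

Consequently $\mathcal U^*$ is compact in $C_0\cap C^1_{\rm loc}$. Also, every minimising sequence for $(\mathbf P_\lambda)$ has a subsequence converging in $L^1$ to a point of $\mathcal I^*$.

**Lemma 2.** *Let $U$ be an optimal state with $\nabla U\ne0$ on $\Gamma_U$. Let $U_k,U_k'\to U$ uniformly, and in $C^1$ near $\Gamma_U$. Suppose that $t_k\to0$ and that $\psi_k=(U'_k-U_k)/t_k$ is uniformly bounded. Then $\chi_k=(\mathbb 1_{\{U_k'>1\}}-\mathbb 1_{\{U_k>1\}})/t_k$ satisfies $\int_{B_r(x)}|\chi_k|\le Cr^{d-1}$ for all balls and all large $k$. If $\psi_k\to\psi$ locally uniformly, then, as measures,*
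$$\chi_k\rightharpoonup\psi\sigma_U,\qquad (f(U_k')-f(U_k))/t_k\rightharpoonup\psi\nu_U.$$

Finally, let $U\in\mathcal U^*$, and let $\omega\Subset\Omega$ be a smooth connected open set on which $U-1$ takes both signs. The $W^{1,1}(\omega)$ Poincaré inequality, applied to $\min((U-1)_\pm,\varepsilon)$, and the boundedness of $\nabla U$ on $\omega$ give $c_0>0$ such that
$$|\omega\cap\{0<\pm(U-1)<\varepsilon\}|\ge c_0\varepsilon\quad\text{for small }\varepsilon.\tag{1}$$

### 2.3. Step 1: the planar case

**Proposition 3.** *If $d=2$, then $(\mathbf A_0)$ holds.*

For $\overline\lambda>0$, Chanillo, Kenig and To [10] proved that $\nabla U\ne0$ on $\partial\{U>1\}$; see also [13] for other bilinear problems. We need the whole level set, including the isolated points that [10] leaves possible, and every sign of $\overline\lambda$. The divergent integral below comes from [10].

*Proof.* Suppose that $U(0)=1$ and $\nabla U(0)=0$. Choose $\omega\Subset\Omega\setminus\{0\}$ in (1). We claim that, after decreasing $c_0$, there are arbitrarily small $r$ such that
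$$|B_r\cap\{|U-1|<\varepsilon\}|\ge2c_0\varepsilon\quad\text{for all small }\varepsilon.\tag{2}$$

Assume first that every small circle $\partial B_\rho$ meets $\Gamma_U$. Since $\Delta U$ is bounded, $|\nabla U|\le C\rho\log(1/\rho)$ on $\partial B_\rho$. The left side of (2), divided by $\varepsilon$, is therefore at least
$$\int_0^r\min\Big(\frac{2\pi\rho}\varepsilon,\frac1{C\rho\log(1/\rho)}\Big)d\rho,$$
which tends to infinity as $\varepsilon\to0$.

Otherwise, for arbitrarily small $r$, one of the functions $v=\pm(U-1)$ is negative on $\partial B_r$. For small $t>0$ the set $E_t=B_r\cap\{v>-t\}$ is non-empty and compactly contained in $B_r$. The isoperimetric inequality and the coarea formula give Talenti's estimate [18]: for a.e. $t$,
$$4\pi|E_t|\le\frac{d|E_t|}{dt}\int_{E_t}(-\Delta v).$$
Hence $d|E_t|/dt\ge4\pi/\|\Delta U\|_\infty$, and (2) holds in this case too.

Let $V^*=\mathbb 1_{\{U>1\}}$. Points have zero capacity, so we can choose $r$ as in (2) and $\varphi\in C_c^\infty(\Omega\setminus\overline\omega)$ with $\varphi=1$ on $B_r$ and $Q_{\overline\lambda,V^*}(\varphi)<c_0/5$. By (1) and (2), there are sets
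$$A\subset\{1-\varepsilon<U\le1\},\qquad A'\subset\{1<U<1+\varepsilon\}$$
of measure $c_0\varepsilon$, one contained in $B_r$ and the other in $\omega$. Put $V=V^*+\mathbb 1_A-\mathbb 1_{A'}\in\mathcal M$. Put $v=U+3\varepsilon\varphi$ if $A\subset B_r$, and $v=U-3\varepsilon\varphi$ otherwise. In both cases $\inf_Av^2-\sup_{A'}v^2\ge2\varepsilon-3\varepsilon^2$. Thus
$$0\le Q_{\overline\lambda,V}(v)\le9\varepsilon^2Q_{\overline\lambda,V^*}(\varphi)-c_0\varepsilon(2\varepsilon-3\varepsilon^2),$$
which is false for small $\varepsilon$. ∎

From now on $(\mathbf A_0)$ is in force.

### 2.4. Step 2: an auxiliary problem with prescribed moments

Fix an open ball $\mathbb B\supset\overline\Omega$. By compactness there are a compact set $K\subset\Omega$ and $\delta\in(0,\frac12)$ with the following property. For each $U_*\in\mathcal U^*$, the set $\{|U_*-1|\le2\delta\}$ is covered by at most $1/\delta$ cubes contained in $K$, of side at least $\delta$. In each cube, the derivative of $U_*$ along one edge direction is at least $2\delta$.

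Call $U\in C_0(\mathbb B)\cap C^1(K)$ *nearly optimal* if $\|U-U_*\|_\infty+\|\nabla(U-U_*)\|_{L^\infty(K)}<\delta$ for some $U_*\in\mathcal U^*$. Decreasing $\delta$, we have $\int U\ge c>0$ for all such $U$. Integrating along segments in the cubes gives
$$|\mathbb B\cap\{|U-1|\le t\}|\le Ct\qquad(t>0).\tag{3}$$

**Lemma 4.** *There is $N\ge1$ such that the following holds. Let $U$ be nearly optimal, $|\Lambda-\overline\lambda|\le1$ and $0\le V\le1$. If $\varphi\in H^1_0(\mathbb B)$ is orthogonal in $L^2$ to all polynomials of degree at most $N$, then*
$$Q_{\Lambda,V}(\varphi)\ge\tfrac14\|\nabla\varphi\|^2+\int\big(4|U\varphi|-|U^2-1|\big)_++\int\varphi^2d\sigma_U.\tag{4}$$

*Proof.* Let $I$ be a segment crossing one of the cubes in the distinguished direction. Along $I$ we have $|U^2-1|\ge\frac\delta2|t-t_0|$ for some $t_0$. So $I$ contributes at most
$$C\sup_I\varphi^2\le\varepsilon\int_I|\nabla\varphi|^2+C_\varepsilon\int_I\varphi^2$$
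to the two integrals in (4). Outside the cubes $|U^2-1|\ge\delta/2$, so the first integrand is at most $C\varphi^2$. The two integrals therefore add up to at most $\frac12\|\nabla\varphi\|^2+C\|\varphi\|^2$. By the theorems of Rellich and Weierstrass, the orthogonality condition gives $\|\varphi\|\le\varepsilon_N\|\nabla\varphi\|$ with $\varepsilon_N\to0$. Take $N$ large. ∎

Let $m(x)\in\mathbb R^n$ be the vector of monomials of degrees $1,\dots,N$. When $\int v>0$, set $\Pi v=\int mv\big/\int v$.

Section 3 requires variable domains. If $\Omega$ is smooth, let $s\mapsto Z_s$ be a linear map from a finite-dimensional space to $C_c^\infty(\mathbb R^d;\mathbb R^d)$, and let $\Omega_s=(\mathrm{Id}+Z_s)(\Omega)$ for small $s$. Otherwise take $s=0$ only.

Given $\xi\in\mathbb R^n$, we seek $(U,\Lambda,\eta)\in H_0^1(\Omega_s)\times\mathbb R\times\mathbb R^n$ such that
$$-\Delta U-\Lambda U-f(U)=\eta\cdot(m-\xi)\ \text{ in }\Omega_s,\qquad|\{U>1\}|=V_0,\qquad\int(m-\xi)U=0.\tag{$\mathbf S_{\xi,s}$}$$
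A solution is *admissible* if $U$ is nearly optimal and $|\Lambda-\overline\lambda|\le1$.

**Proposition 5.** *Let $(U,\Lambda,\eta)$ be an admissible solution and $W=\mathbb 1_{\{U>1\}}$. Then $\Lambda=\mathcal R(U,W)$. For all $V\in\mathcal M(\Omega_s)$ and all $v\in H^1_0(\Omega_s)$ with $\int v>0$ and $\Pi v=\xi$,*
$$\mathcal R(v,V)\ge\Lambda+c\|V-W\|_{L^1}^2+c\|\hat v-\hat U\|^2.\tag{5}$$
*In particular there is at most one admissible solution.*

*Proof.* Testing the equation with $U$ gives $Q_{\Lambda,W}(U)=0$. Scale $v$ so that $\int v=\int U$. Then Lemma 4 applies to $\varphi=v-U$. Since $\int V=\int W$,
$$B:=\int(W-V)U^2=\int|W-V|\,|U^2-1|.$$
The equation and (4) give
$$Q_{\Lambda,V}(v)=Q_{\Lambda,V}(\varphi)+B+2\int(W-V)U\varphi\ge\tfrac14\|\nabla\varphi\|^2+\tfrac12B.$$
By (3), $\|V-W\|_{L^1}\le Ct+2B/t$ for all $t>0$. Hence $B\ge c\|V-W\|^2_{L^1}$, which is the quantitative bathtub principle of [16]. Now divide by $\|v\|^2\le C(1+\|\varphi\|^2)$. As $\|V-W\|_{L^1}\le2V_0$ and $\|\hat v-\hat U\|\le C\min(1,\|\varphi\|)$, we obtain (5).

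By (5), two admissible solutions have the same $\Lambda$, $W$ and $\hat U$, so they coincide. ∎

### 2.5. Step 3: analyticity of the auxiliary problem

**Proposition 6.** *There is a bounded open neighbourhood $\mathcal O$ of $\Pi(\mathcal U^*)$ such that $(\mathbf S_{\xi,s})$ has an admissible solution $(U_{\xi,s},g(\xi,s),\eta(\xi,s))$ for all $\xi\in\mathcal O$ and all small $s$. The functions $g$ and $\eta$ are analytic, and*
$$\nabla_\xi g=2\|U_{\xi,s}\|^{-2}\Big(\int U_{\xi,s}\Big)\eta.\tag{6}$$
*The map $\xi\mapsto U_{\xi,s}$ is $C^1$ and Lipschitz for the uniform norm. For $s=0$ and $\xi\in\Pi(\mathcal U^*)$, the map $e\mapsto\partial_eU_{\xi,0}$ is a bijection from $\ker\nabla^2_\xi g(\xi,0)$ onto the space of Jacobi fields of $U_{\xi,0}$.*

*Proof.* Fix $U_*\in\mathcal U^*$. Write $V^*,\Gamma,\sigma,L$ for the associated objects, and $\xi_*=\Pi U_*$.

*Fixing the free boundary.* We use a variant of the Hanzawa transform [14]. Take a cut-off $\chi\in C_c^\infty(\Omega\cap\{\nabla U_*\ne0\})$ equal to $1$ near $\Gamma$. Take $X\in C_c^\infty(\Omega;\mathbb R^d)$ so close to $-\chi\nabla U_*/|\nabla U_*|^2$ that
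$$a:=1-\chi-X\cdot\nabla U_*\ge\tfrac12.$$
For small $w\in\mathcal X$ and small $s$, set
$$\Theta=\mathrm{Id}+wX+Z_s,\qquad v=U_*+(1-\chi)w,\qquad U=v\circ\Theta^{-1}.$$
Then $\Theta$ is a $C^1$ diffeomorphism from $\Omega$ onto $\Omega_s$, and $\{v>1\}=\{U_*>1\}$. Let $\mathcal D=(D\Theta)^{-\top}\nabla$. The system $(\mathbf S_{\xi,s})$ for $U$ reads $\Phi(w,\Lambda,\eta;\xi,s)=0$, where
$$\Phi=\begin{pmatrix}-\sum_i\mathcal D_i\mathcal D_iv-(\Lambda+V^*)v-\eta\cdot(m\circ\Theta-\xi)\\[2pt] \int V^*\det D\Theta-V_0\\[2pt] \int(m\circ\Theta-\xi)\,v\det D\Theta\end{pmatrix}\in L^{2d}\times\mathbb R\times\mathbb R^n.$$
This map is analytic, because $W^{1,2d}$ is a Banach algebra on smooth bounded domains. If $\Omega$ is smooth, then $\mathcal X=W^{2,2d}\cap H^1_0$. If it is not, then $\mathcal D=\nabla$ outside the support of $X$, and interior regularity suffices.

At the base point $(0,\overline\lambda,0;\xi_*,0)$, the derivative of the first component with respect to $w$ is $-a\Delta$ plus lower-order terms. These have $L^{2d}$ coefficients, and the first-order ones are compactly supported, so they are compact operators on $\mathcal X$. Hence $D_{(w,\Lambda,\eta)}\Phi$ is Fredholm of index zero.

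*The linearised system.* Suppose that the differential of $\Phi$ at the base point vanishes on $(\dot w,\ell,\theta;e,0)$. Along the corresponding line, $(U-U_*)/t$ converges uniformly to $\psi=a\dot w\in H_0^1(\Omega)$, and the system holds up to $o(t)$. Lemma 2 gives
$$L\psi=\ell U_*+\theta\cdot(m-\xi_*),\qquad\int\psi\,d\sigma=0,\qquad\int(m-\xi_*)\psi=e\int U_*.\tag{7}$$
Since $LU_*=-\sigma$, testing (7) with $U_*$ gives $\ell=0$.

We claim that for $e=0$ the only solution of (7) with $\psi\in H^1_0$ is zero. Write $\psi=\alpha U_*+\varphi$ with $\int\varphi=0$. Then Lemma 4 applies to $\varphi$, and
$$0=\langle L\psi,\psi\rangle=Q_{\overline\lambda,V^*}(\varphi)-\int\varphi^2d\sigma+\alpha^2\sigma(\Gamma)\ge\tfrac14\|\nabla\varphi\|^2+\alpha^2\sigma(\Gamma).$$
So $\psi=0$, and then $\theta=0$.

As $a\ge\frac12$, it follows that $D_{(w,\Lambda,\eta)}\Phi$ is injective, hence invertible. The analytic implicit function theorem gives admissible solutions near $(\xi_*,0)$ with the stated regularity. They glue together by Proposition 5, and $\Pi(\mathcal U^*)$ is compact.

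*Derivatives of $g$.* Let $U=U_{\xi,s}$ and $\varphi\in C_c^\infty(\Omega_s)$. By (5), the function $t\mapsto\mathcal R(U+t\varphi,\mathbb 1_{\{U>1\}})-g(\Pi(U+t\varphi),s)$ is minimal at $0$. Differentiating gives (6), because the vectors $\int(m-\xi)\varphi$ span $\mathbb R^n$.

The unique solution of (7) is $\partial_e(U_{\xi,0},g,\eta)$ at $\xi_*$. By (6), it has $\theta=0$ exactly when $e\in\ker\nabla^2_\xi g$. Conversely, a Jacobi field $\psi$ satisfies $\int\psi\,d\sigma=-\langle L\psi,U_*\rangle=0$. It therefore solves (7) with $\ell=0$, $\theta=0$ and a unique $e$. ∎

### 2.6. Step 4: conclusion

Fix a small $s$ and drop it from the notation, so that $\overline\lambda,\mathcal U^*,\mathcal I^*$ now refer to $\Omega_s$. Theorem 1 only needs $s=0$. Set
$$W_\xi=\mathbb 1_{\{U_\xi>1\}},\qquad G=g-\overline\lambda,\qquad\mathcal Z=\Pi(\mathcal U^*).$$
As $s\to0$, normalised optimal eigenfunctions of $\Omega_s$ accumulate only at those of $\Omega$. Hence $\mathcal Z\subset\mathcal O$.

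We have $G(\xi)\ge\lambda(W_\xi)-\overline\lambda\ge0$. By (5), $\mathcal Z=\{G=0\}$ and $\mathcal U^*=\{U_\xi:\xi\in\mathcal Z\}$. In particular $\Omega_s$ satisfies $(\mathbf A_0)$.

**Lemma 7.** *For $\xi\in\mathcal O$ and $\xi_*\in\mathcal Z$,*
$$c\|W_\xi-W_{\xi_*}\|_{L^1}\le|\xi-\xi_*|\le C\|W_\xi-W_{\xi_*}\|_{L^1}+CG(\xi)^{1/2}.\tag{8}$$
*For $q\ge2$, inequality $(\mathbf I_q)$ holds if and only if $G\ge c\operatorname{dist}(\cdot,\mathcal Z)^q$ near $\mathcal Z$.*

*Proof.* Where $W_\xi\ne W_{\xi_*}$, we have $|U_\xi-1|\le|U_\xi-U_{\xi_*}|\le C|\xi-\xi_*|$. With (3), this gives the left inequality. It also gives
$$Q_{\overline\lambda,W_{\xi_*}}(U_\xi)=G(\xi)\|U_\xi\|^2+\int(W_\xi-W_{\xi_*})(U_\xi^2-1)\le CG(\xi)+C|\xi-\xi_*|\,\|W_\xi-W_{\xi_*}\|_{L^1}.$$
By the spectral gap, the left side is at least
$$c\operatorname{dist}_{L^2}(U_\xi,\mathbb RU_{\xi_*})^2\ge c\Big|\int(m-\xi_*)U_\xi\Big|^2\ge c|\xi-\xi_*|^2.$$
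This proves (8).

If $(\mathbf I_q)$ holds, then $\mathbf d(W_\xi)\le CG(\xi)^{1/q}$, and (8) gives $\operatorname{dist}(\xi,\mathcal Z)\le CG(\xi)^{1/q}$.

For the converse, it is enough to treat potentials with small deficit, since $\mathbf d$ is bounded. Then $\xi=\Pi u_V$ is close to $\mathcal Z$, and (5) and (8) give
$$\lambda(V)-\overline\lambda\ge G(\xi)+c\|V-W_\xi\|_{L^1}^2\ge c\,\mathbf d(W_\xi)^q+c\|V-W_\xi\|_{L^1}^2\ge c\,\mathbf d(V)^q.\qquad∎$$

*Proof of Theorem 1.* First, $(\mathbf I_q)$ fails for $q<2$. Indeed, by (1) there are sets $A\subset\{1-\varepsilon<U<1\}$ and $A'\subset\{1<U<1+\varepsilon\}$ of measure $c_0\varepsilon$. Testing with $U$ shows that $V^*+\frac12(\mathbb 1_A-\mathbb 1_{A'})$ has deficit $O(\varepsilon^2)$. Its distance to any characteristic function is at least $c_0\varepsilon$.

For small $\rho>0$, the function $\rho\mapsto\min\{G(\xi):\operatorname{dist}(\xi,\mathcal Z)=\rho\}$ is positive, subanalytic and $O(\rho^2)$. Such a function has a Puiseux expansion, so it is equivalent to $c\rho^p$ with $c>0$ and $p\ge2$ rational [2, 4]. By Lemma 7, $(\mathbf I_q)$ holds exactly for $q\ge p$.

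Near a point of $\mathcal Z$, the analytic Morse lemma with parameters gives coordinates in which
$$G=G_0(\xi')+|\xi''|^2.$$
Here $\xi'$ parametrises the kernel of the Hessian. The function $G_0$ is non-negative and $O(|\xi'|^3)$, hence $O(|\xi'|^4)$. By Proposition 6, Jacobi fields correspond to vectors $(e,0)$. The integrable ones correspond to the tangent cone of $\mathcal Z$.

If $G_0\equiv0$, all Jacobi fields at this point are integrable, and $G\asymp\operatorname{dist}(\cdot,\mathcal Z)^2$ nearby.

Otherwise, choose $e$ at which the lowest homogeneous part of $G_0$ does not vanish. Then $G_0>0$ in a truncated cone around $e$, so $\operatorname{dist}((te,0),\mathcal Z)\ge ct$ for small $t>0$. The corresponding field is not integrable. Since $G(te,0)\le Ct^4$, we get $p\ge4$. As $\mathcal Z$ is compact, item 1 follows.

Finally, let the point be isolated in $\mathcal Z$. If the kernel is trivial, the local exponent is $2$. If it is non-trivial and the quartic part of $G_0$ is positive definite, the local exponent is $4$. If the quartic part vanishes at some $e\ne0$, non-negativity forces $G_0(te)=O(t^6)$, and the local exponent is at least $6$. This proves item 2. ∎

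## 3. Proof of Theorem 2: domains with a prescribed exponent

### 3.1. Outline and a compactness lemma

Symmetry breaking in annuli was discovered in [8]. We need to know in addition that the optimisers of a suitable shell form one non-degenerate orbit. We obtain this by passing from $\mathbb R^d$ to the slab $S_h=\{|x_d|<h\}$, and then to $A_R$. We then deform the outer sphere so as to prescribe a finite jet of $G$.

Fix $V_0$ so large that $\overline\lambda(\mathbb R^d)<0$, and write $\kappa^2=-\overline\lambda$. In an unbounded domain $D$, we define $\overline\lambda(D)$ as the infimum of $\mathcal R$. An optimal state is a positive $U\in H^1_0(D)$ with $|\{U>1\}|=V_0$ and $\mathcal R(U,\mathbb 1_{\{U>1\}})=\overline\lambda(D)$. It solves $(-\Delta+\kappa^2)U=f(U)$ and decays exponentially. Lemmas 1 and 2 remain valid.

**Lemma 8.** *Consider either of the following situations:*

- *$D_k=S_{h_k}$ with $h_k\to\infty$, and $D=\mathbb R^d$;*
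- *$D_k=A_{R_k}-R_ke_d$ with $R_k\to\infty$, and $D=S_h$ with $\overline\lambda(S_h)<0$.*

*Let $U_k$ be optimal states of $D_k$ having maximum points in a bounded set.*

*(a) A subsequence converges to an optimal state $U$ of $D$, uniformly on $\mathbb R^d$ and locally in $C^1$ up to the boundary. Along it, $U_k+|\nabla U_k|\le Ce^{-c|x|}$.*

*(b) Suppose also that $\nabla U\ne0$ on $\Gamma_U$. Let $U_k'\in H^1_0(D_k)$ satisfy*
$$0<t_k:=\|U_k'-U_k\|_\infty\to0,\qquad\|(-\Delta+\kappa_k^2)U_k'-f(U_k')\|_{L^\infty(D_k)}=o(t_k).$$
*Then a subsequence of $(U_k'-U_k)/t_k$ converges uniformly to a non-zero Jacobi field of $U$.*

The proof is in the Appendix.

### 3.2. First step: the whole space and the slab

**Symmetry.** Let $U$ be an optimal state of $\mathbb R^d$. Its Schwarz rearrangement is also optimal. It is therefore the ground state $U_0$ associated with the centred ball of volume $V_0$, and $U_0'(r)<0$ for $r>0$. Equality holds in the Pólya–Szegő inequality for $(U-1)_+$. By Brothers and Ziemer [6], equality forces a function to be a translate of its rearrangement when the critical points of the latter in its positivity set form a null set. Hence $\{U>1\}$ is a ball and $U$ is a translate of $U_0$.

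In a slab or a shell $D$ we use polarisation [5]. Let $\tau$ be the reflection in $\{x\cdot e=t\}$. Suppose that $\Sigma=D\cap\{x\cdot e>t\}$ is connected and that $\tau(\Sigma)\subset D$. Then, for every optimal state $U$,
$$U\circ\tau-U\ \text{ is positive, negative or identically zero on }\Sigma.\tag{9}$$
Indeed, let $\tilde U$ be $\min(U,U\circ\tau)$ on $\{x\cdot e>t\}$ and $\max(U,U\circ\tau)$ elsewhere. This is again an optimal state. Since $f$ is non-decreasing, $|U\circ\tau-U|=\tilde U\circ\tau-\tilde U$ is a supersolution of $-\Delta+\kappa^2$ in $\Sigma$. The strong maximum principle gives (9).

In the slab, write $x=(x',x_d)$ and call $U$ *centred* if $\int x'U=0$. For horizontal $e$ we then have
$$\int_\Sigma(x\cdot e-t)(U\circ\tau-U)=t\int U.$$
So the difference in (9) vanishes for $t=0$ and is positive for $t>0$. For $e=\pm e_d$ and $0<t<h$ it is positive, as one sees near the boundary. Letting $t\to0$ shows that $U$ is even in $x_d$.

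Thus, for $e$ horizontal or vertical, a centred state is symmetric about $e^\perp$ and satisfies $\partial_eU\le0$ on $\{x\cdot e>0\}$. Its only maximum point is the origin.

**Odd Jacobi fields.** Let $U$ be $U_0$, with $e$ arbitrary, or a centred state of a slab with $\nabla U\neq0$ on $\Gamma_U$, with $e$ horizontal or vertical. Let $\mathcal K$ be the Dirichlet Green operator of $-\Delta+\kappa^2$ in $D^+=D\cap\{x\cdot e>0\}$.

By Lemma 2 applied to translates, $z=-\partial_eU$ solves $(-\Delta+\kappa^2)z=z\nu_U$. The maximum principle gives $z>0$ and $z\ge\mathcal K(z\nu_U)$ in $D^+$. For $e=e_d$ in the slab the last inequality is strict, by Hopf's lemma. In the other cases $z$ is a Jacobi field.

A Jacobi field $\psi$ that is odd about $e^\perp$ satisfies $\psi=\mathcal K(\psi\nu_U)$ in $D^+$. Hence
$$\int_{D^+}|\psi|z\,d\nu_U\le\int_{D^+}\mathcal K(|\psi|\nu_U)\,z\,d\nu_U=\int_{D^+}|\psi|\,\mathcal K(z\nu_U)\,d\nu_U\le\int_{D^+}|\psi|z\,d\nu_U.$$
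Equality in the first inequality shows that every such $\psi$ has constant sign in $D^+$. These fields therefore form a space of dimension at most one. Equality in the second shows that this space is trivial for $e=e_d$ in the slab.

Consequently, a Jacobi field which is $L^2$-orthogonal to the translation fields $b\cdot\nabla U$ (with $b$ horizontal in the slab) is invariant under all these reflections.

In $\mathbb R^d$ such a field is radial. As $\int\psi\,d\sigma_{U_0}=0$, it vanishes on $\Gamma_{U_0}$. It then solves the ground state equation, so it is a multiple of $U_0$, and hence zero. **The Jacobi fields of $U_0$ are therefore exactly the $b\cdot\nabla U_0$.** None of them is even, except $0$.

**Lemma 9.** *For large $h$, $\overline\lambda(S_h)<0$ and $S_h$ has at most one centred optimal state $U_S$. This state satisfies $\nabla U_S\ne0$ on $\Gamma_{U_S}$, and its Jacobi fields are the $b\cdot\nabla U_S$ with $b$ horizontal.*

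*Proof.* Compactly supported competitors show that $\overline\lambda(S_h)\to\overline\lambda(\mathbb R^d)$. By Lemma 8(a), centred states converge to $U_0$, which gives the gradient condition. If there were two distinct centred states along a sequence $h_k\to\infty$, Lemma 8(b) would produce a non-zero even Jacobi field of $U_0$.

It remains to exclude even Jacobi fields $\psi_k\neq0$ along a sequence $h_k\to\infty$. Normalise them by
$$\int|\nabla\psi_k|^2+\kappa_k^2\psi_k^2=\int\psi_k^2\,d\nu_{U_k}=1.$$
The hypersurfaces $\Gamma_{U_k}$ converge in $C^1$. By compactness of traces, a weak $H^1$ limit $\psi$ is an even Jacobi field of $U_0$ with $\int\psi^2d\nu_{U_0}=1$. This is impossible. ∎

We fix such an $h$.

### 3.3. Second step: the shell

Rotate an optimal state of $A_R$ so that a maximum point lies on the positive $x_d$-axis, and translate by $-Re_d$. By Lemmas 8 and 9, $U_S$ exists and these states converge to it as $R\to\infty$. So $(\mathbf A_0)$ holds for large $R$.

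We claim that there is $\varepsilon_0>0$ such that, for large $R$, for $U\in\mathcal U^*$ and for $U'\in H^1_0(A_R)$,
$$t:=\min_{\rho\in O(d)}\|U'-U\circ\rho\|_\infty\le\varepsilon_0\quad\Longrightarrow\quad\|(-\Delta+\kappa^2)U'-f(U')\|_{L^\infty(A_R)}\ge\varepsilon_0t.\tag{10}$$

If not, there are $R_k\to\infty$ and $U_k,U_k'$ as in Lemma 8(b), with the minimum attained at $\rho=\mathrm{Id}$. Then $(U_k'-U_k)/t_k\to b\cdot\nabla U_S$ uniformly, for some horizontal $b$. In the translated coordinates, the field
$$Y_k(x)=b+\frac{x_db-(b\cdot x)e_d}{R_k}$$
generates rotations of the shell. By Lemma 8(a), $Y_k\cdot\nabla U_k\to b\cdot\nabla U_S$ uniformly; note that these functions vanish on the respective boundaries. If $\rho_k$ is the flow of $Y_k$ at time $t_k$, we get $\|U_k'-U_k\circ\rho_k\|_\infty=o(t_k)$. This contradicts minimality and proves (10).

By (10), $\mathcal U^*$ is a single $O(d)$-orbit for large $R$. By Lemma 8(a), the barycentre $\beta$ of an optimal state $U$ lies within $O(1)$ of its maximum point, so $\beta\neq0$. Apply (9) with $t=0$ and $e\perp\beta$. Since $\int(x\cdot e)U=0$, the state $U$ is symmetric about $e^\perp$.

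Hence $\mathcal U^*=\{U_\omega:\omega\in\mathbb S^{d-1}\}$, where $\omega=\beta/|\beta|$. The map $\omega\mapsto\Pi U_\omega$ is equivariant and has $|\beta|\omega$ among its components. It is thus an analytic embedding of the sphere onto $\mathcal Z$.

Let $\xi\in\mathcal Z$ and $e\in\ker\nabla^2G(\xi)$. By (6), $U_{\xi+te}$ solves the equation of optimal states up to $O(t^2)$. By (10), $\operatorname{dist}(\xi+te,\mathcal Z)=O(t^2)$, so $e$ is tangent to $\mathcal Z$. Therefore
$$\nabla^2G\ \text{ is positive definite on the normal spaces of }\mathcal Z.\tag{11}$$
Lemma 7 gives $p=2$, which proves Theorem 2(1).

### 3.4. Third step: model polynomials

**Lemma 10.** *For $p$ as in Theorem 2(2), there is a polynomial $P\ge0$ on $\mathbb R^{d-1}$, with $P(0)=0$, such that $p$ is the least exponent for which $P(x)\ge c|x|^p$ near $0$.*

*Proof.* If $p$ is an even integer, take $P=|x|^p$. Otherwise write $p/2=k+b/a$ with integers $k\ge3$ and $0<b<a\le d-1$. Use variables $x_0,\dots,x_{a-1}$, put $x_a:=x_0^2$, and let $P$ be the sum of the squares of
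$$x_0^{k-1}x_b,\qquad x_j^2-x_{j-1}x_{j+1},\qquad x_0x_{j+1}-x_1x_j\qquad(1\le j<a)$$
and of the remaining variables. Along the arc $x_j=t^{a+j}$ we have $P=t^{ap}\asymp|x|^p$. So no smaller exponent works.

If $P\ge c|x|^p$ failed, curve selection would give an analytic arc along which $P=o(|x|^p)$. Let $v_j$ be the order of $x_j$ on this arc, normalised so that $|x|$ has order $1$. Every listed expression, and every remaining variable, has order greater than $p/2\ge3$.

If the first index with $v_j=1$ were positive, $x_j^2-x_{j-1}x_{j+1}$ would have order $2$. So $v_0=1$ and $v_a=2$. Whenever $v_{j+1}\le2$, the term $x_0x_{j+1}$ has order at most $3$ and must cancel against $x_1x_j$. This gives $v_{j+1}-v_j=v_1-1\ge0$. By descending induction, $v_j=1+j/a$ for all $j$. Then $x_0^{k-1}x_b$ has order exactly $p/2$, a contradiction. ∎

### 3.5. Fourth step: deforming the shell

On $\mathbb S^{d-1}$, set $H(\omega)=P(\omega')+(1-\omega_d)^{\lceil p\rceil}$. It vanishes only at $e_d$, and $H\asymp P(\omega')$ near that point. Fix an integer $M\ge\max(p,\deg H)$, and let $\mathcal P_M$ be the space of polynomials of degree at most $M$ on the sphere. For $\zeta\in\mathcal P_M$ small, let
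$$\Omega_\zeta=\{R-h<|x|<R+h-\zeta(x/|x|)\}.$$
Proposition 6 applies with $s=\zeta$, using radial vector fields supported near the outer sphere.

Shrink $\mathcal O$ to a tubular neighbourhood of $\mathcal Z$. By (11), for small $\zeta$ the function $g(\cdot,\zeta)$ has a unique minimum point $\xi(\omega,\zeta)$ on the normal disc over $\omega$. This point and the minimum value $\gamma(\omega,\zeta)$ are analytic, and on that disc
$$g(\xi,\zeta)-\gamma(\omega,\zeta)\asymp|\xi-\xi(\omega,\zeta)|^2.\tag{12}$$
Also $\gamma(\cdot,0)=\overline\lambda(A_R)$.

Let $(\lambda_t,u_t)$ be the first eigenpair in $\Omega_{t\zeta}$ for the fixed potential $\mathbb 1_{\{U_\omega>1\}}$. By (5), $\lambda_t\ge g(\Pi u_t,t\zeta)$, with equality at $t=0$. Since $\nabla_\xi g=0$ on $\mathcal Z\times\{0\}$, Hadamard's formula for $\lambda_t$ gives
$$D_\zeta\gamma(\omega,0)[\zeta]=\int_{|x|=R+h}|\nabla\hat U_\omega|^2\,\zeta(x/|x|)\,d\mathcal H^{d-1}=:\mathcal T\zeta(\omega).$$

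The operator $\mathcal T$ commutes with $O(d)$. It therefore acts on spherical harmonics of degree $j$ as a scalar $c_j$. By Lemma 8(a) and Hopf's lemma for $U_S$, the weight $|\nabla\hat U_\omega|^2$ has total mass bounded below and decays exponentially away from $R\omega$. Hence $c_j/c_0\to1$ as $R\to\infty$, for each $j$. We fix $R$ so large that $\mathcal T$ is invertible on $\mathcal P_M$.

For a polynomial $b(\omega')$ of degree at most $M$, set
$$F(\omega,\varepsilon,b)=\frac{\gamma\big(\omega,\varepsilon\mathcal T^{-1}(H+b)\big)-\overline\lambda(A_R)}\varepsilon.$$
This function extends analytically to $\varepsilon=0$, where it equals $H+b$. By the implicit function theorem, there is $b(\varepsilon)=O(\varepsilon)$ for which the Taylor polynomial of degree $M$ of $F-H$ at $e_d$, in the chart $\omega'$, is zero. Since $F-H=O(\varepsilon)$ in $C^{M+1}$, for small $\varepsilon>0$ we get
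$$|F-H|\le C\varepsilon|\omega-e_d|^{M+1}\le H/2\quad\text{on }\mathbb S^{d-1}.$$

Fix such an $\varepsilon$ and take $\zeta=\varepsilon\mathcal T^{-1}(H+b(\varepsilon))$. By (12), $g(\cdot,\zeta)$ has a unique minimum point. In analytic coordinates centred there,
$$G\asymp P(\xi')+|\xi''|^2.\tag{13}$$
By Subsection 2.6, $\Omega_\zeta$ satisfies $(\mathbf A_0)$ and has a unique optimal potential. By Lemmas 7 and 10, its stability exponent is $p$. ∎

## 4. Proof of Theorem 3

### 4.1. The basic estimate

Normalise $\|y_0\|=1$. Fix $V^*\in\mathcal I^*$, and write $u_*=u_{V^*}$ and $\mathcal V=\mathcal V_T^*$. Let $y=e^{\overline\lambda t}y_{\mathcal V}$, and let $z$ solve
$$-\partial_tz=\Delta z+(\overline\lambda+\mathcal V)z,\qquad z(T)=1,$$
with Dirichlet conditions. Put $e_y=\mathcal R(y,\mathcal V)-\overline\lambda$ and $e_z=\mathcal R(z,\mathcal V)-\overline\lambda$. Both are non-negative, and
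$$(\log\|y\|)'=-e_y,\qquad(\log\|z\|)'=e_z.$$

The product $\langle y,z\rangle$ is constant and equals $\int y(T)$. By comparison with the static control $V^*$, it is at least $\langle y_0,u_*\rangle/\|u_*\|_\infty$. This bounds $\|y(T)\|$ and $\|z(0)\|$ from below, so
$$\int_0^T(e_y+e_z)\le C.\tag{14}$$
The constant depends on $y_0$ only through a lower bound for $\langle y_0,u_*\rangle$. Since $e_y\ge\lambda(\mathcal V)-\overline\lambda\ge c\,\mathbf d(\mathcal V)^p$, item 1 follows. This is the argument of [16].

### 4.2. Comparison with slowly varying controls

From now on $\mathcal I^*=\{V^*\}$ and $\mathcal Z=\{\xi_*\}$. For a unit vector $v\in L^2$ and an integer $l\ge1$, set
$$\mathsf c_l(v)=\inf\sum_{j=1}^l\Big(\lambda(V_j)-\overline\lambda+\|v_j-v_{j-1}\|^2\Big).$$
The infimum is over chains $V_1,\dots,V_l\in\mathcal M$ with $V_l=V^*$, where $v_0=v$ and $v_j=u_{V_j}$. Note that $\mathsf c_l$ is non-increasing in $l$, and that $\mathsf c_1(v)=\|v-u_*\|^2$.

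**Lemma 11.** *If $0\le a$ and $a+2l\le b\le T$, then*
$$\int_a^b(e_y+e_z)\le C\big(\mathsf c_l(\hat y(a))+\mathsf c_l(\hat z(b))\big).$$

*Proof.* Take chains for $\hat y(a)$ and $\hat z(b)$, of total cost $\mathsf c$. On $(a,b)$, replace $\mathcal V$ by the first chain followed by the reverse of the second. Use each potential for one unit of time, and spend the remaining time at $V^*$ during the $l$-th step.

Let $v_1,\dots,v_{2l}$ be the successive ground states and $\varepsilon_j$ the deficits. Put $v_0=\hat y(a)$, $v_{2l+1}=\hat z(b)$ and $\delta_j=\|v_j-v_{j-1}\|$. Starting from $v_0$, write the state after step $j$ as $\alpha_jv_j+r_j$ with $r_j\perp v_j$. Its norm is at most $1$. The uniform spectral gap gives $\varrho<1$ such that
$$\|r_j\|\le\varrho(\delta_j+\|r_{j-1}\|),\qquad|\alpha_j-\alpha_{j-1}|\le\varepsilon_j+\delta_j^2+\delta_j\|r_{j-1}\|.$$
The first inequality gives $\sum\|r_j\|^2\le C\sum\delta_j^2$. By the second, the scalar product of the final state with $\hat z(b)$ is at least $1-C\mathsf c$. Optimality of $\mathcal V$ then yields
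$$1-C\mathsf c\le\frac{\langle y,z\rangle}{\|y(a)\|\,\|z(b)\|}\le\exp\Big(-\max\Big(\int_a^be_y,\int_a^be_z\Big)\Big).$$
If $C\mathsf c\le\frac12$, take logarithms. Otherwise use (14). ∎

Near $\xi_*$, the spectral gap gives $\|\hat U_\xi-u_{W_\xi}\|^2\le CG(\xi)$. Suppose that $\xi$ is joined to $\xi_*$ by a path of length $\ell$ on which $G\le\varepsilon$. Taking the potentials $W$ at $l$ equally spaced points of the path gives
$$\mathsf c_l(v)\le C\big(\|v-\hat U_\xi\|^2+l\varepsilon+\ell^2/l\big).\tag{15}$$

### 4.3. Proof of the upper bound

The argument uses only the validity of $(\mathbf I_p)$. If $p=2$, we may therefore replace it by any larger number. So assume $p>2$.

An analytic function vanishing at $\xi_*$ satisfies $|\xi-\xi_*|\,|\nabla G|\ge c|G|$ near $\xi_*$, by the Bochnak–Łojasiewicz inequality [3]. Since $G\ge c|\xi-\xi_*|^p$, we get $|\nabla G|\ge cG^{1-1/p}$. The gradient descent curve from $\xi$ to $\xi_*$ thus has length at most $CG(\xi)^{1/p}$.

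Let $v\ge0$ be a unit vector and $\varepsilon=\mathcal R(v,V)-\overline\lambda$. If $\varepsilon$ is small, then $v$ is close to $u_*$, and (5) and (15) with $\xi=\Pi v$ give
$$\mathsf c_l(v)\le C(l\varepsilon+\varepsilon^{2/p}/l).$$
If $\varepsilon$ is not small, this holds because $\mathsf c_l\le4$.

Set $E(t)=\int_t^{T-t}(e_y+e_z)$ and $\beta=\frac{p+2}{p-2}$. Let $\theta>0$ be small and $1/\theta\le t\le T/4$. Choose $a\in(t/2,t)$ with $e_y(a)+e_z(T-a)\le2E(t/2)/t$. Apply Lemma 11 with $b=T-a$ and $l=\lceil\theta t\rceil$, and then Young's inequality:
$$E(t)\le C\theta E(t/2)+C\theta^{-1}t^{-1-2/p}E(t/2)^{2/p}\le2C\theta E(t/2)+C_\theta t^{-\beta}.$$
Fix $\theta$ with $2C\theta\le2^{-\beta-1}$. Iteration and (14) give $E(t)\le Ct^{-\beta}$ for $1\le t\le T/4$.

For $q\le p$, Hölder's inequality now gives
$$\int_t^{2t}\mathbf d(\mathcal V)^q+\int_{T-2t}^{T-t}\mathbf d(\mathcal V)^q\le Ct^{1-q/p}E(t)^{q/p}\le Ct^{1-\frac{2q}{p-2}}.$$
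For $q>p/2-1$, the sum over the values $t=T/4,T/8,\dots$ that exceed $1$ is bounded independently of $T$. Since $\mathbf d$ is bounded, item 2 follows. ∎

### 4.4. Proof of sharpness

Take the domain of Section 3 with $P=|x|^p$, so that $G\asymp|\xi'|^p+|\xi''|^2$ by (13). Put
$$k=p/2+1\ge3,\qquad e=e_y,\qquad r(t)=\operatorname{dist}_{H^{-1}}(y(t),\mathbb Ru_*).$$
All constants below are uniform for $y_0$ near $u_*$, and $\|y\|\asymp1$ by (14). We claim that, for a.e. $t$,
$$|r'|\le C\sqrt e,\qquad r\le C(\mathbf d(\mathcal V)+\sqrt e),\qquad r^p\le Ce,\tag{16}$$
$$\mathsf c_l(\hat y)\le C(e+r^k)\quad\text{if }l\ge r^{2-k}.\tag{17}$$

The Cauchy–Schwarz inequality for the non-negative form $Q_{\overline\lambda,\mathcal V}$ gives $\|\partial_ty\|_{H^{-1}}\le C\sqrt e$, hence the first bound. The other bounds are trivial unless $e$ is small. In that case let $\xi=\Pi y$. By (5), $G(\xi)+\|\hat y-\hat U_\xi\|^2\le Ce$.

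Since $\Pi U_\xi=\xi$, the differential of $\xi\mapsto U_\xi$ at $\xi_*$ is injective modulo $\mathbb Ru_*$. Therefore
$$r+\sqrt e\asymp|\xi-\xi_*|+\sqrt e.$$
With (5) and (8), this gives the second bound in (16). The third follows from the second and $(\mathbf I_p)$.

For (17), apply (15) to the segment from $(\xi',0)$ to the origin. As $|\xi''|^2\le Ce$,
$$\mathsf c_l(\hat y)\le C(e+l|\xi'|^p+|\xi'|^2/l).$$
If $r\le\sqrt e$, take $l=1$. Otherwise $|\xi'|\le Cr$, and we take $l=\lceil r^{2-k}\rceil$. Monotonicity in $l$ gives (17).

Now choose $y_0=u_{W_\xi}$ with $\xi=(\xi',0)$ and $\xi'\neq0$ small. Then $\|y_0-\hat U_\xi\|\le C|\xi'|^{p/2}$, so $\rho:=r(0)\asymp|\xi'|$. By (15), $\mathsf c_l(y_0)\le C\rho^k$ for $l\ge\rho^{2-k}$.

Fix an integer $J$. Let $t_j$ be the first time at which $r=\rho_j:=2^{-j}\rho$. By (14) and (16), $t_J$ exists for large $T$ and is bounded independently of $T$. Choose $b\in(T/2,T)$ with $e_z(b)\le C/T$, so that $\mathsf c_1(\hat z(b))\to0$ as $T\to\infty$. Put $\mathcal E(t)=\int_t^be$. For large $T$, Lemma 11 and (17) give
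$$\mathcal E(0)\le C_1\rho^k,\qquad\mathcal E\le C_1(e+r^k)\quad\text{a.e. on }(0,t_J),$$
with $C_1$ independent of $\rho$ and $J$.

By (16), $|(r^k)'|\le Ce$, so $r\le C\rho$ on $[0,t_J]$. Wherever $\mathcal E>2C_1r^k$, we have $e>r^k$, and hence
$$(\mathcal E-2C_1r^k)'\le-e+Cr^{k-1}\sqrt e\le-e\,(1-Cr^{k/2-1})\le0,$$
provided $\rho$ was chosen small. Thus $\mathcal E\le2C_1r^k$ on $[0,t_J]$.

For $j<J$ this gives $\int_{t_j}^{t_{j+1}}e\le C\rho_j^k$. The bound on $r'$ and the Cauchy–Schwarz inequality then give
$$t_{j+1}-t_j\ge c\rho_j^{2-k}.$$
On this interval $r\ge\rho_j/2$. By (16), $\mathbf d(\mathcal V)\ge c\rho_j$ there, except on a set where $e\ge c\rho_j^2$. That set has measure at most $C\rho_j^{k-2}$, which is less than half the length of the interval for small $\rho$.

Each of the $J$ intervals therefore contributes at least $c>0$ to $\int\mathbf d(\mathcal V)^{k-2}$. Since $k-2=p/2-1$ and $J$ is arbitrary, item 3 follows. ∎

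## 5. Conclusion

The stability exponent of $(\mathbf P_\lambda)$ is that of an analytic function of finitely many moments of the eigenfunction, and it also governs the turnpike estimates. Three questions are left open:

- whether some $(\mathbf I_q)$ holds in dimension $d\ge3$ without $(\mathbf A_0)$;
- whether exponents in $(4,6)$ occur when $\mathcal I^*$ is infinite;
- whether planar domains have exponents other than even integers.

## Appendix. Proofs of the technical lemmas

### A.1. Proof of Lemma 1

The potential $V$ maximises $\int Vu^2$ over $\mathcal M$. Any other maximiser has the same first eigenvalue and the same eigenfunction $u$, so it equals $V$ by the eigenvalue equation. By the bathtub principle, this uniqueness means that $V$ is $\mathbb 1_{\{u>\mu\}}$ or $\mathbb 1_{\{u\ge\mu\}}$ for some $\mu>0$.

Almost everywhere on $\{u=\mu\}$ we have $\Delta u=0$, hence $V=-\overline\lambda<1$. So $V=\mathbb 1_{\{u>\mu\}}$. The threshold is unique because, by continuity and connectedness, $\{a<u<b\}$ has positive measure whenever $0\le a<b\le\sup u$. ∎

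### A.2. Proof of Lemma 2

By a partition of unity, we may work in a box in which $\partial_1U\ge c>0$ and every segment parallel to $e_1$ crosses $\Gamma_U$ in its interior. For large $k$, the functions $U_k$ and $U_k'$ cross the level $1$ on each segment at single points $a_k$ and $a_k'$. On the segment, $\chi_k$ has constant sign, is supported between these points, and has integral $(a_k-a_k')/t_k$.

By the mean value theorem this integral is bounded, which gives the estimate on balls. If $\psi_k\to\psi$, the integral converges to the value of $\psi/\partial_1U$ on $\Gamma_U$. As $d\sigma_U=dx_2\cdots dx_d/\partial_1U$, we get $\chi_k\rightharpoonup\psi\sigma_U$. The last assertion follows from $f(t)=(t-1)_++\mathbb 1_{\{t>1\}}$ and dominated convergence. ∎

### A.3. Proof of Lemma 8

(a) Compactly supported competitors give $\limsup\overline\lambda(D_k)\le\overline\lambda(D)<0$. Put $\mu_k=1/\max U_k$, $u_k=\mu_kU_k$ and $V_k=\mathbb 1_{\{U_k>1\}}$. Then
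$$\int|\nabla u_k|^2+\kappa_k^2u_k^2\le V_0,$$
and the $u_k$ satisfy uniform $C^{1,\alpha}$ estimates up to the boundary.

Along a subsequence, $\kappa_k\to\kappa>0$, $\mu_k\to\mu$, $V_k\rightharpoonup V$, and $u_k\to u\in H_0^1(D)$ locally uniformly, with $\max u=1$. The limit solves $(-\Delta+\kappa^2)u=Vu$. So $u>0$ in $D$, $\int V\le V_0$, and $\mathcal R(u,V)=-\kappa^2\le\overline\lambda(D)$. Adding mass to $V$ would strictly decrease this quotient. Hence $\int V=V_0$ and $(u,V)$ is a minimiser. Since $\mathbb 1_{\{u>\mu\}}\le V\le\mathbb 1_{\{u\ge\mu\}}$, Lemma 1 shows that $\mu>0$ and that $U=u/\mu$ is an optimal state.

Let $\Psi$ be the fundamental solution of $-\Delta+\kappa^2/4$ in $\mathbb R^d$. For large $k$ we have $u_k\le\Psi*V_k$. No mass is lost in the limit, so the $V_k$ are tight, and $u_k\to0$ at infinity uniformly in $k$. The sets $\{U_k>1\}$ are therefore uniformly bounded. Exponential decay and uniform convergence follow.

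(b) By elliptic regularity, $U_k'\to U$ in $C^1_{\rm loc}(D)$. The functions $F_k=(f(U_k')-f(U_k))/t_k$ are supported in a fixed compact subset of $D$. By Lemma 2, $\int_{B_r(x)}|F_k|\le Cr^{d-1}$.

By the maximum principle, $(U_k'-U_k)/t_k$ differs by $o(1)$, uniformly, from the solution $w_k\in H_0^1(D_k)$ of $(-\Delta+\kappa_k^2)w_k=F_k$. The bound on balls gives
$$|w_k|\le\Psi*|F_k|\le Ce^{-c|x|},$$
and testing with $w_k$ gives an $H^1$ bound. The same bound on balls makes the Newtonian potentials of $F_k$ uniformly Hölder continuous on compact sets. Together with elliptic estimates away from the supports, this makes the $w_k$ equicontinuous.

A subsequence therefore converges uniformly to some $\psi\in H_0^1(D)$ with $\|\psi\|_\infty=1$. By Lemma 2, $\psi$ is a Jacobi field of $U$. ∎
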